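\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\mathrm{trace}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}

\begin{document}

\begin{frontmatter}

\title{The Number of Sweeps Needed for $A$-Optimal Allocation in Regression Models with Many Design Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how fast an iterative algorithm can find an efficient allocation for a regression model with $p$ parameters and $k$ design points. An iteration is modelled as a sweep, which extracts $B$ arbitrary bits from every design point and forms sums such as the information matrix. Up to $k^{1/3}$ bits of sums and $k^{1/3}$ look-ups of single points are allowed, and computation is unrestricted. It is known that $O(\log k)$ multiplicative iterations attain any fixed $D$-efficiency below one. For integer data of polynomial size and $k\geq(2p)^{1000}$, we prove that the number of sweeps needed by the best randomized algorithm to attain $A$-efficiency $\alpha\leq1/2$ is of order $1+(\alpha p/B)^{1/4}$, up to powers of $\log k$. The lower bound applies in particular to all randomized algorithms that compute an $A$-optimal allocation or a Chebyshev fit by finite-precision weighted least squares. The upper bound comes from a new algorithm, which accepts information matrices of any rank.
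\end{abstract}

\end{frontmatter}

\section{Introduction}

An experimenter who plans to fit a regression model has to divide the available units among $k$ experimental conditions. The two usual aims are to maximize the determinant of the information matrix ($D$-optimality) and to minimize the trace of its inverse ($A$-optimality). The optimal proportions are found by iteration. When the conditions are combinations of the levels of several covariates, $k$ is far larger than the number $p$ of parameters, and the expensive part of an iteration is the evaluation of some function at all $k$ points.

The classical algorithms are those of Wynn (1970) and Fedorov (1972) and the multiplicative algorithms of Silvey, Titterington and Torsney (1978). Later methods, such as that of Yang, Biedermann and Tang (2013), also optimize over a small working set between full evaluations. Gao, Chan, Ng and Lu (2014) asked for algorithms that are simple, general and fast. They analyzed the multiplicative algorithm for the $D$-criterion, proposed a companion for the $A$-criterion, and conjectured that it too converges monotonically. Its monotonicity follows from Yu (2010) and convexity, since its step is a convex combination of the current allocation and a step covered by Yu's theorem; see also Zhao (2025). This leaves the question of speed.

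For the $D$-criterion, Cohen, Cousins, Lee and Yang (2019) and Zhao (2022) showed that $O(\log k)$ iterations attain any fixed efficiency below one, whatever the data. The guarantees known for variance criteria are much weaker. Minimizing the variance of one coefficient is dual to Chebyshev regression (Elfving, 1952). For fixed accuracy and up to logarithms, that problem can be solved with $k^{1/3}$ weighted least-squares fits (Christiano et al., 2011; Ene and Vladu, 2019), or with $p^{1/3}$ fits (Jambulapati, Liu and Sidford, 2022). Manoj and Patel (2026) extended the last bound to groups of observations. Lower bounds are known for general convex functions given by local oracles (Nemirovski, 1994; Carmon, Jambulapati, Jin and Sidford, 2021) and for deterministic algorithms that use matrix-vector products (Kornowski and Shamir, 2025). They do not apply to a randomized algorithm that forms and inverts information matrices.

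In this paper we determine the speed of the best possible algorithm, in a model that allows these operations and many more. Suppose that $k$ is a sufficiently large power of $p$ and that each design point reports $O(\log k)$ bits per iteration. Then any fixed $A$-efficiency below one needs $p^{1/4}$ iterations, up to logarithmic factors, and that many suffice. In particular, no algorithm for the $A$-criterion in this model can match the speed of the multiplicative algorithm for the $D$-criterion. With polylogarithmically many iterations, the best $A$-efficiency that can be guaranteed is $1/p$ up to logarithmic factors, and the $D$-optimal allocation already has that efficiency.

Section 2 describes the criteria and the model of computation. Section 3 gives the algorithms and the lower bound. Section 4 contains concluding remarks, and the two main proofs are in the Appendix.

\section{Model and Optimal Criteria}

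\subsection{Model and Notations}

Design point $l$ has a nonnegative definite $p\times p$ information matrix $A_l$, and $A_1+\cdots+A_k$ is nonsingular. In a {\it regression problem}, $A_l=x_lx_l'$ and the vector $x_l$ is part of the data of point $l$. An allocation is a probability vector $w=(w_1,\ldots,w_k)$, with information matrix
$$
\Sigma(w)=w_1A_1+\cdots+w_kA_k .
$$
Throughout, the entries of the $A_l$ and $x_l$ are integers of absolute value at most $k$. We write $L=\log k$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. The letters $c$, $C$ and $p_0$ denote positive absolute constants.

\subsection{Optimal Criteria}

\begin{itemize}
\item[{\bf [C1]}] {\it $D$-optimality.} The efficiency of $w$ is $\{\det\Sigma(w)/\max_v\det\Sigma(v)\}^{1/p}$.
\item[{\bf [C2]}] {\it Linear criteria.} For a known nonzero matrix $K$ with $p$ rows, the loss is $\Psi(w)=\tr(K'\Sigma^{-1}(w)K)$. The efficiency of $w$ is $\Psi^*/\Psi(w)$, where $\Psi^*$ is the least loss. The case $K=I$ is {\it $A$-optimality}, and $K=e_1$ gives the variance of the first coefficient.
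\end{itemize}
For $E$-optimality the loss is the largest eigenvalue of $\Sigma^{-1}(w)$, and efficiency is defined in the same way.

Put $N_l(Y)=\{\tr(Y'A_lY)\}^{1/2}$. The Cauchy--Schwarz inequality gives
\begin{equation}
1/\Psi(w)=\min\Big\{\sum_lw_lN_l(Y)^2:\ \tr(K'Y)=1\Big\}, \label{VAR}
\end{equation}
which also defines $\Psi(w)$ when $\Sigma(w)$ is singular. Hence $1/\Psi$ is concave, and by the minimax theorem
\begin{equation}
1/\Psi^*=\min\big\{\max_lN_l(Y)^2:\ \tr(K'Y)=1\big\}. \label{DUAL}
\end{equation}
For a regression problem with $K=e_1$, the right side is the square of the optimal value of the {\it Chebyshev problem}: minimize $\max_l|x_l'y|$ subject to $y_1=1$.

\subsection{Sweep Algorithms}

A {\it sweep algorithm with $B$ bits} knows $p$, $k$ and the criterion. It learns about the design points through two operations.
\begin{itemize}
\item[{\bf [S]}] In a {\it sweep}, it chooses for every $l$ two arbitrary functions of the data of point $l$. The first has values in $\{0,1\}^B$, and the algorithm receives all $k$ values. The second has values in an abelian group of order $2^r$, the same for all $l$, and the algorithm receives the sum of the $k$ values. This sum costs $r$ bits.
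\item[{\bf [L]}] In a {\it look-up}, it receives the data of one point of its choice.
\end{itemize}
Each operation may depend on all earlier answers and on random numbers. Computation and memory are unlimited. Over the whole run, the algorithm may use at most $k^{1/3}$ bits of sums and at most $k^{1/3}$ look-ups. Only the sweeps are counted.

An iteration of the Wynn--Fedorov or of a multiplicative algorithm, carried out in finite precision, takes two sweeps. The first forms $\Sigma(w)$. The second evaluates $\tr(A_l\Sigma^{-1}(w))$ or $\tr(A_l\Sigma^{-2}(w))$ for every $l$. Exact optimization over a working set needs only look-ups.

\section{Computational Algorithms and Their Limits}

\subsection{Algorithm for $D$-optimal allocation}

We begin with the multiplicative algorithm, rounded so that it fits the model. Let $m$ and $H$ be positive integers.

\medskip
\noindent\underline{\bf Algorithm for $D$-optimal allocation}
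\begin{itemize}
\item[{\bf 1.}] Set $u_l^{(0)}=1$ for all $l$.
\item[{\bf 2.}] For $t=0,\ldots,H-1$, let $w^{(t)}$ be the allocation proportional to $u^{(t)}$, and set
$$
d_l^{(t)}=\tr(A_l\Sigma^{-1}(w^{(t)}))/p,\qquad u_l^{(t+1)}=u_l^{(t)}\big(1+\lfloor md_l^{(t)}\rfloor\big).
$$
\item[{\bf 3.}] Return the average $\bar w$ of $w^{(0)},\ldots,w^{(H-1)}$.
\end{itemize}

The next result and its proof are essentially due to Cohen, Cousins, Lee and Yang (2019).

\head{Theorem 1.} {\it Let $\kappa=(1+1/m)k^{1/H}$. Then $\tr(A_l\Sigma^{-1}(\bar w))\leq\kappa p$ for all $l$. The allocation $\bar w$ has $D$-efficiency at least $1/\kappa$ and $A$-efficiency at least $1/(\kappa p)$.}

\head{Proof:} Since $\sum_lw_l^{(t)}d_l^{(t)}=1$, each step multiplies $\sum_lu_l$ by at most $1+m$. Thus $m^H\prod_td_l^{(t)}\leq u_l^{(H)}\leq k(1+m)^H$. For $A_l\neq0$, the function $\log\tr(A_l\Sigma^{-1}(w))$ is convex by (\ref{VAR}), and Jensen's inequality gives the first claim. It follows that $\tr(\Sigma(w)\Sigma^{-1}(\bar w))\leq\kappa p$ for every $w$. The inequality of the arithmetic and geometric means now bounds the $D$-efficiency, and $\Sigma(w)\preceq\kappa p\,\Sigma(\bar w)$ bounds the $A$-efficiency. \hfill$\Box$

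\medskip
Any fixed $D$-efficiency below one is therefore attained in $O(L)$ sweeps with $O(L)$ bits, using $O(p^2L^2)$ bits of sums.

\subsection{Lower bound for $A$-optimal allocation}

\head{Theorem 2.} {\it Let $p\geq p_0$, $k\geq p^{1000}$, $B\geq1$ and $0<\alpha\leq1$. Suppose that a randomized sweep algorithm with $B$ bits makes at most $T$ sweeps. Suppose that, on every regression problem whose vectors $x_l$ have integer entries of absolute value at most $p^5$, it returns with probability at least $2/3$ an allocation of $A$-efficiency at least $\alpha$. Then
\begin{equation}
T+1\ \geq\ c\left(\frac{\alpha p}{B\log^3k}\right)^{1/4}. \label{LB}
\end{equation}
The same holds for $E$-optimality, for the variance of the first coefficient, and for solving the Chebyshev problem within a factor $\alpha^{-1/2}$.}

\medskip
Up to scaling and rounding, almost all points of the hard problems are independent normal vectors. A chain of small blocks is hidden among them. The points of each block are shifted slightly in a direction determined by the preceding block. A block is easy to find once that direction is known, but before then the bits reported by its points are too few to reveal it. Each sweep therefore advances by one block, and the optimal variance depends on the last one. Chains are a standard device in lower bounds (Nisan and Wigderson, 1993; Nemirovski, 1994; Carmon et al., 2021). The difficulty here is to hide the chain although the algorithm may evaluate arbitrary functions of every point.

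Theorem 2 covers the usual way of counting iterations in regression. Let $X$ have rows $x_l'$. In a {\it least-squares call}, the algorithm submits a positive diagonal matrix $U$ and vectors $v$ and $a$, all with integer entries of at most $k^{1/4}$ bits. It receives $X'UX$ and $y=(X'UX)^{-1}(X'Uv+a)$ exactly. For every $l$, it also receives
$$
x_l'y,\qquad v_l-x_l'y,\qquad x_l'(X'UX)^{-1}x_l,\qquad x_l'(X'UX)^{-2}x_l,
$$
each to $B$ significant bits.

\head{Corollary 1.} {\it Let $B\geq\log k$. With a smaller constant $c$, Theorem 2 holds for randomized algorithms that have access to $X$ only through $T$ least-squares calls.}

\head{Proof:} We may assume $T\leq p$. One sweep forms $X'UX$ and $X'Uv$ with $O(p^2k^{1/4})$ bits of sums, so all calls together stay within $k^{1/3}$ bits. The four numbers are ratios of integers with $O(pk^{1/4})$ bits, so their binary exponents take $O(L)$ bits. A second sweep with $O(B)$ bits reports them. \hfill$\Box$

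\medskip
For fixed $\alpha$ and $B=O(\log k)$, the number of calls is thus at least of order $p^{1/4}/\log k$.

\subsection{Algorithm for $A$-optimal allocation}

The algorithm below works for any linear criterion. It combines the reweighted sampling of Clarkson (1995) with the observation of Christiano et al. (2011) that large violations can occur only a few times. Between sweeps, it locates large violations from random projections in the manner of Alon, Matias and Szegedy (1999).

Let $0<\alpha<1$. By discarding bits we may assume $B\leq p$. Define $\varepsilon_1=\min\{1,\alpha^{-1/4}-1\}$ and $1+\varepsilon=\alpha^{-1/2}/(1+\varepsilon_1)$, and put
$$
h=\max\{1,(p\varepsilon^2/B)^{1/4}\},\qquad s=\lceil Bh/\varepsilon\rceil,
$$
$$
\Delta^2=\frac{sh^2}{800p},\qquad R=\Big\lceil\frac{4800h\log_2(3k)}{\varepsilon}\Big\rceil .
$$

\noindent\underline{\bf Algorithm for $A$-optimal allocation}
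\begin{itemize}
\item[{\bf 1.}] Run the algorithm of Section 3.1 with $m=1$ and $H=\lceil\log_2k\rceil$. Change coordinates so that $\Sigma(\bar w)=I$, and transform $K$ accordingly. Then $\tr(A_l)\leq4p$.

\item[{\bf 2.}] To {\it test a level} $\tau$, rescale $K$ so that $\tau=1$ and carry out steps 3 to 5. The test maintains a set $W$ of points that have been looked up, initially empty. The current matrix $Y$ is the element of least norm in
$$
\cC(W)=\{Y:\ \tr(K'Y)=1,\ \|Y\|\leq1,\ N_l(Y)\leq1\mbox{ for }l\in W\}.
$$
If this set is ever empty, the test stops with the answer ``yes'' and returns the best mixture of $\bar w$ and the points of $W$.

\item[{\bf 3.}] Independently for each $l$, and for each of $\lceil CL\rceil$ repetitions, draw standard normal vectors $g_0,g_1,\ldots,g_s$ and $g_*$. Put $a=A_l^{1/2}g_0$ and collect the numbers $g_i'a$, $1\leq i\leq s$, by sweeps. At the start, and whenever $\|Y-\bar Y\|>\Delta$, set $\bar Y=Y$ and collect the numbers $a'\bar Yg_*$. All collected numbers are rounded to multiples of $1/k$ and clipped to $[-k,k]$. Let $\hat N_l$ be the median, over the repetitions, of
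\begin{equation}
\Big|a'\bar Yg_*+\frac1s\sum_{i=1}^s(g_i'a)\,g_i'(Y-\bar Y)g_*\Big| . \label{EST}
\end{equation}

\item[{\bf 4.}] Give every point the score 1. For $t=1,\ldots,R$:
\begin{itemize}
\item[(a)] Add to $W$ a sample of $\lceil CRp^2L\rceil$ points, drawn independently with probabilities proportional to the scores.
\item[(b)] While some $l\notin W$ has $\hat N_l\geq11h$, add the first such $l$ to $W$. Give up if this happens more than $4p+1$ times in the test.
\item[(c)] Set $Y_t=Y$. In one sweep, find the points with $N_l(Y_t)>1$, and double their scores.
\end{itemize}

\item[{\bf 5.}] Answer ``no''.

\item[{\bf 6.}] Consider the levels $\tau_i=(1+\varepsilon_1)^i\Psi(\bar w)^{-1/2}$. Count $\tau_0$ as ``yes'', with allocation $\bar w$, and count the first level above $2\sqrt p\,\tau_0$ as ``no''. By bisection, find $i$ with ``yes'' at $\tau_i$ and ``no'' at $\tau_{i+1}$. Return the allocation found at $\tau_i$.
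\end{itemize}

\head{Theorem 3.} {\it Let $p\geq p_0$, $0<\alpha<1$, $k\geq\{p/(1-\alpha)\}^{1000}$ and $B\geq1$. For information matrices of any rank and any linear criterion, the above is a sweep algorithm with $B$ bits. It makes at most
$$
\frac{C\log^3k}{1-\alpha}\left\{1+\Big(\frac{\alpha p}{B}\Big)^{1/4}\right\}
$$
sweeps, and with probability at least $2/3$ it returns an allocation of efficiency at least $\alpha$.}

\section{Concluding Remarks}

For $k\geq(2p)^{1000}$ and $\alpha\leq1/2$, Theorems 2 and 3 determine the number of sweeps needed for $A$-optimal allocation, up to powers of $\log k$, jointly in the dimension, the efficiency and the precision. Together with Theorem 1, they show that the worst-case difference in speed between the two criteria cannot be removed by a better updating rule, by randomization or by optimizing over working sets of the permitted size.

The results have limits. The exponent 1000 has not been optimized, and the proof says nothing when $k$ is comparable with $p$. The finite precision of the reported numbers is used in an essential way. Theorem 3 bounds sweeps and makes no claim about arithmetic cost. It also relies on look-ups, so for algorithms restricted to least-squares calls our exponent $1/4$ need not be the final one.

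\section*{Appendix: Proof of Theorem 2 and Theorem 3}

Let $\gamma$ be the standard normal distribution on $\Re^p$. For a measure $\nu$ we write $\nu(\psi)=\int\psi\,d\nu$. Numerical inequalities are asserted for $p\geq p_0$. We use four standard facts.

\head{Lemma 1.} {\it
(i) If $\rho^2+\sigma^2=1$, $\gamma(E)>0$ and $\Lambda(\zeta)=\gamma\{z:\sigma z-\rho\zeta\in E\}/\gamma(E)$, then $\gamma(\Lambda)=1$ and $\gamma(\Lambda^2)\leq\gamma(E)^{-2\rho^2}$.

(ii) For closed $F$ and $F^r=\{z:\dist(z,F)\leq r\}$, we have $\gamma(F)\{1-\gamma(F^r)\}\leq e^{-r^2/4}$.

(iii) If a probability measure $\nu$ satisfies $\nu(F)\leq\gamma(F^r)+\eta$ for all closed $F$, there is a coupling of $z\sim\nu$ and $\tilde z\sim\gamma$ with $\Pr(|z-\tilde z|>r)\leq\eta$.

(iv) If a function of $n$ independent variables changes by at most $2r$ when one variable is changed, it exceeds its mean by $t$ with probability at most $e^{-t^2/(2nr^2)}$.}

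\head{Proof:} Part (i) is the hypercontractive inequality of Nelson (1973), from $L^{1+\rho^2}$ to $L^2$, applied to the indicator of $E$. For the other parts see Maurey (1991), Strassen (1965) and McDiarmid (1989). \hfill$\Box$

\subsection*{The hard problems}

Fix $T\geq1$ and put
$$
n=\lceil17(TB+2L)L\rceil,\qquad \rho=(n+1)^{-1/2},\qquad \sigma=\rho\sqrt n,
$$
$$
b=TB+L,\qquad \eta=k^{-1/100},\qquad \delta=k^{-1/2},\qquad q=p^2k^{1/3}.
$$
In Lemmas 2 to 7 we assume
\begin{equation}
k\geq p^{1000},\qquad T^4\leq p,\qquad n\leq p. \label{RANGE}
\end{equation}
Then $\eta\leq p^{-10}$ and $L\leq b\leq n\leq p$.

We construct {\it rows} $g_1,\ldots,g_k\in\Re^p$. There are $Q=nT+p^3\leq2p^3$ {\it groups}, each of $M=\lfloor(k-p)/Q\rfloor\geq k^{0.99}$ rows. The remaining rows are fixed coordinate vectors and include $e_1,\ldots,e_p$. The groups form $T+1$ {\it blocks}. Blocks $1,\ldots,T$ have $n$ groups each, and block $T+1$ has $p^3$ groups.

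Initially all rows in the groups are independent with law $\gamma$. Put $\xi_0=\sqrt p\,e_1$. To {\it plant} block $j$, choose in each of its groups $a$ a uniformly random position, and replace the row there by
$$
\sigma z_{ja}-\rho\xi_{j-1},
$$
where the $z_{ja}\sim\gamma$ are independent. For $j\leq T$, put $\xi_j=n^{-1/2}\sum_az_{ja}$. Let $P_j$ be the joint law of the rows and the chosen positions after blocks $1,\ldots,j$ have been planted. Let $\gamma_\xi$ be the law of $\sigma z-\rho\xi$ for $z\sim\gamma$.

The {\it type} $\tilde g_l$ of a row is obtained by rounding its coordinates to multiples of $p^{-2}$ and clipping them to $[-p,p]$. The design points are
$$
x_l=\mathrm{diag}(p^2,p^4,\ldots,p^4)\,\tilde g_l .
$$
They span $\Re^p$ and have integer entries of absolute value at most $p^5$. Write $\Psi_1$ and $\Psi_A$ for the losses with $K=e_1$ and $K=I$.

\head{Lemma 2.} {\it Under $P_T$, with probability at least $0.98$, $p^5\Psi_1^*\geq cp/(TL)$. Under $P_{T+1}$, with probability at least $0.98$, $p^5\Psi_A^*\leq CnT^2$.}

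\head{Proof:} Some coordinate is clipped with probability at most $2kpe^{-p^2/2}$, which is negligible. Otherwise $\|\tilde g_l-g_l\|_1\leq1/p$ for all $l$. Let $\tilde\Sigma=\sum_lw_l\tilde g_l\tilde g_l'$. Then
$$
p^5\Psi_1(w)=\xi_0'\tilde\Sigma^{-1}\xi_0,\qquad
p^5\Psi_A(w)=\xi_0'\tilde\Sigma^{-1}\xi_0+p^{-3}\sum_{i>1}(\tilde\Sigma^{-1})_{ii}.
$$

Consider $P_T$. The vectors $\xi_1,\ldots,\xi_T$ are independent with law $\gamma$. The Gram matrix $\Gamma$ of $\xi_0,\ldots,\xi_T$ satisfies $\E\|\Gamma/p-I\|^2\leq2(T+1)^2/p$. So with probability at least $0.99$, the shortest $y$ with $\xi_0'y=\cdots=\xi_T'y=1$ has $|y|^2\leq2(T+1)/p$. A planted row equals
$$
\sigma(z_{ja}-\xi_j/\sqrt n)+\rho(\xi_j-\xi_{j-1}).
$$
The first term is independent of the $\xi$'s, and the second is orthogonal to $y$. Hence, given the $\xi$'s, every random $g_l'y$ is centered normal with variance at most $|y|^2$. Outside probability $2/k$, all rows have $|\tilde g_l'y|\leq3\sqrt L\,|y|$. By (\ref{VAR}), $p^5\Psi_1(w)\geq1/(9L|y|^2)$ for every $w$.

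Consider $P_{T+1}$. The mean of the planted rows of block $j\leq T$ is $\rho(\xi_j-\xi_{j-1})$. For the last block it is $\sigma\bar z-\rho\xi_T$, where $\bar z\sim N(0,p^{-3}I)$. Hence $\xi_0$ equals $\sqrt n\,\bar z$ minus $1/\rho$ times the sum of these $T+1$ means. Also $\E\|\sqrt n\,\bar z\|_1\leq1$. We express $\sqrt n\,\bar z$ and the rounding errors by the fixed rows. With probability at least $0.98$, this gives $\xi_0=\sum_l\beta_l\tilde g_l$ with $\|\beta\|_1\leq2(T+1)/\rho+100$. Put half of the weight in proportion to $|\beta_l|$, and spread the other half evenly over $e_1,\ldots,e_p$. The Cauchy--Schwarz inequality gives $\xi_0'\tilde\Sigma^{-1}\xi_0\leq2\|\beta\|_1^2$, and $(\tilde\Sigma^{-1})_{ii}\leq2p$. \hfill$\Box$

\subsection*{What an algorithm learns about one group}

The next decomposition is that of G\"o\"os et al. (2016); see also Coretti, Dodis, Guo and Steinberger (2018).

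\head{Lemma 3.} {\it Let $\mu$ be a product distribution of $M$ finitely valued variables, and let $S$ be an event. Up to a null set, $S$ can be partitioned into pieces $S'$, each with an index set $I_0$, such that:

(i) the variables in $I_0$ are constant on $S'$;

(ii) for $I$ disjoint from $I_0$, the marginal of $\mu(\cdot\,|\,S')$ on $I$ has density $f_I\leq e^{\delta|I|}$ with respect to the marginal of $\mu$;

(iii) for every $t>0$, the pieces with $|I_0|>t/\delta$ have total $\mu$-measure at most $e^{-t}$.}

\head{Proof:} Let $S_0$ be the part of $S$ not yet assigned. Take a maximal set $I_0$, possibly empty, for which some event $F$ of positive measure that specifies the variables in $I_0$ satisfies $\mu(F\,|\,S_0)\geq e^{\delta|I_0|}\mu(F)$. Remove the piece $S'=S_0\cap F$ and repeat. Maximality gives (ii). Since $e^{\delta|I_0|}\leq1/\mu(S_0)$, pieces with $|I_0|>t/\delta$ arise only after $\mu(S_0)<e^{-t}$. \hfill$\Box$

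\medskip
Consider one group of $M$ independent rows with law $\gamma$, indexed by $J$. It answers questions about the types of its rows, and each question is determined by its earlier answers. A {\it private} answer depends on one row only, and each row gives at most $TB$ private bits. A {\it common} answer may depend on all the rows. Its length is fixed by the question, and there are at most $q$ common bits in all. We call the list of questions and answers the {\it history}.

Given the history, let $E_J$ be the set of values of row $J$ that agree with its private answers. Let $S\subset\prod_JE_J$ be the set that agrees with all the answers. Apply Lemma 3 to the types, with the event $S$ and the distribution $\mu=\prod_J\mu_J$, where $\mu_J=\gamma(\cdot\,|\,E_J)$. Let $S'$ be the piece that contains the actual rows, with its set $I_0$ and densities $f_I$. Put
$$
\cR=\{J\notin I_0:\ \gamma(E_J)\geq e^{-b}\},\qquad \Lambda_J(\zeta)=\gamma_\zeta(E_J)/\gamma(E_J).
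$$
For $\zeta\in\Re^p$, define a measure on pairs $(J,z)$ by
$$
m_\zeta(J,dz)=\frac{{\bf1}\{J\in\cR,\ \Lambda_J(\zeta)\leq\eta^{-10},\ \sigma z-\rho\zeta\in E_J\}}{M\gamma(E_J)}\,\gamma(dz).
$$
For $|\theta|\leq1$ and $|u|\leq1$, put
$$
\ell_\theta(z)=e^{\theta'z-|\theta|^2/2},\qquad
\phi_\theta(z)=\min\{\ell_\theta(z),\eta^{-2}\}\,{\bf1}\{|z|\leq p\},
$$
$$
\psi_{\theta,u}(z)=\tfrac12\eta^2\phi_\theta(z)(1+u'z/p)\in[0,1].
$$
Let $\cG$ be the set of $\zeta$ for which
\begin{equation}
|m_\zeta(\psi_{\theta,u})-\gamma(\psi_{\theta,u})|\leq\eta^7\quad\mbox{for all }\theta,u, \label{G1}
\end{equation}
\begin{equation}
\int\{e^\delta-f_J(\sigma z-\rho\zeta)\}\,dm_\zeta\leq\eta^7. \label{G2}
\end{equation}
The integrand in (\ref{G2}) is nonnegative. The set $\cG$ depends only on the history and the piece. For the empty history, $\cG=\Re^p$.

\head{Lemma 4.} {\it $\E\,\gamma(\cG^c)\leq\eta$.}

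\head{Proof:} Histories with the same string of common bits, padded to a fixed length, are distinct leaves of one decision tree in which every node questions a single row. Hence, for any probability measure $\pi$ and $0\leq t\leq1$,
\begin{equation}
\sum_{\rm histories}\ \prod_J\{(1-t)\pi(E_J)+t2^{-TB}\}\leq2^q. \label{KRAFT}
\end{equation}
Indeed, the product is at most the probability of reaching the leaf when each row, independently, is drawn from $\pi$ with probability $1-t$ and otherwise answers by tossing coins. A history has probability $\gamma^M(S)\leq\prod_J\gamma(E_J)$. By Markov's inequality, outside probability $e^{-x}$,
\begin{equation}
\sum_J\log\frac{(1-t)\pi(E_J)+t2^{-TB}}{\gamma(E_J)}\leq q+x. \label{MARK}
\end{equation}

{\it The size of $\cR$.} Take $\pi=\gamma$, $t=k^{-1/2}$ and $x=L$. A row with $\gamma(E_J)<e^{-b}$ contributes at least 1 to (\ref{MARK}), and any other row contributes at least $-2t$. So there are at most $2tM+q+L$ such rows, outside probability $1/k$. By Lemma 3(iii) and (\ref{KRAFT}) with $\pi=\gamma$ and $t=0$, we have $|I_0|\leq(q+L)/\delta$ outside probability $1/k$. Thus the event $\mathcal E=\{|\cR|\geq(1-\eta^{14})M\}$ has probability at least $1-2/k$.

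{\it Upper bounds.} Fix $\zeta$ and a function $\psi$ with values in $[0,1]$. Let $\pi$ be $\{1-\eta^{30}\gamma(\psi)\}\gamma$ plus $\eta^{30}$ times the image of $\psi\,d\gamma$ under $z\mapsto\sigma z-\rho\zeta$. Put $a_J=M\int\psi(z)\,m_\zeta(J,dz)$, so that $0\leq a_J\leq\eta^{-10}$. Then
$$
\pi(E_J)/\gamma(E_J)\geq1+\eta^{30}\{a_J-\gamma(\psi)\}.
$$
We apply (\ref{MARK}) with $t=0$ and use $\log(1+v)\geq v-v^2$ for $|v|\leq1/2$. This gives
$$
m_\zeta(\psi)\leq\gamma(\psi)+\eta^{10}+\frac{q+x}{\eta^{30}M}.
$$
In the supremum norm, $\psi_{\theta,u}$ is $(p+2)$-Lipschitz in $(\theta,u)$. So these functions have an $\eta^8$-net of size at most $k^p$. Take $x=(p+2)L$, so that $q+x\leq k^{0.35}$. Outside probability $1/k$,
\begin{equation}
m_\zeta(\psi)\leq\gamma(\psi)+2\eta^{10} \label{UP}
\end{equation}
holds for $\psi=1$, for every member of the net, and for one minus every member.

{\it The total mass.} Now let $\zeta\sim\gamma$ be independent of the rows. For $J\in\cR$, Lemma 1(i) gives $\gamma(\Lambda_J^2)\leq e^{2b\rho^2}\leq8$. On $\mathcal E$, the mean of $m_\zeta(1)$ over $\zeta$ is therefore at least $(1-\eta^{14})(1-8\eta^{10})\geq1-9\eta^{10}$. The variable $V=1+2\eta^{10}-m_\zeta(1)$ is always at least $-\eta^{-10}$, and it is nonnegative outside probability $1/k$. Hence $\E(V_+{\bf1}_{\mathcal E})\leq12\eta^{10}$. It follows that $m_\zeta(1)\geq1-\eta^8$ outside probability $12\eta^2+2/k$. Combined with (\ref{UP}) for $1-\psi$, this gives $|m_\zeta(\psi)-\gamma(\psi)|\leq2\eta^8$ on the net, and (\ref{G1}) follows.

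Finally, $\sigma z-\rho\zeta$ has law $\gamma$ when $z,\zeta\sim\gamma$ are independent, and $\mu_J(f_J)=1$. So the left side of (\ref{G2}) has mean at most $e^\delta-1\leq2\delta$. The probability that $\zeta\notin\cG$ is thus at most $3/k+12\eta^2+2\delta\eta^{-7}\leq\eta$. \hfill$\Box$

\medskip
The next lemma shows that a row can be planted for every shift near $\cG$.

\head{Lemma 5.} {\it If $\dist(\xi,\cG)<\sqrt n$, there is a probability measure $\lambda$ on $\cR\times\Re^p$ with the following properties, where $(J,z)\sim\lambda$ and $g=\sigma z-\rho\xi$:

(a) $\lambda(J,dz)\leq(1+\eta)\,{\bf1}\{g\in E_J\}\,\gamma(dz)/\{M\gamma(E_J)\}$;

(b) the law of $z$ is at most $2e^b\gamma$, $|z|\leq p+1$, and $|\E z|\leq2\eta$;

(c) every value of $J$ has probability at most $2\eta^{-12}/M$;

(d) $\E\{e^\delta-f_J(g)\}\leq2\eta^5$.}

\head{Proof:} Choose $\zeta\in\cG$ with $|\zeta-\xi|<\sqrt n$. Taking the first such point of a countable dense subset of $\cG$ makes the choice measurable. Put $\theta=(\zeta-\xi)/\sqrt n$. Draw $(J,z^\circ)$ from $\phi_\theta\,dm_\zeta/Z$, where $Z=m_\zeta(\phi_\theta)$, and let $z=z^\circ-\theta$. Then $g=\sigma z^\circ-\rho\zeta$.

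Since $\gamma(\ell_\theta^2)\leq e$ and $L\leq p$, we have
$$
\gamma(\ell_\theta-\phi_\theta)\leq e\eta^2+e^{-p^2/4}\leq3\eta^2.
$$
By (\ref{G1}) with $u=0$, $Z\geq1-4\eta^2\geq1/(1+\eta)$. Now (a) follows from $\phi_\theta\leq\ell_\theta$, while (c) and (d) follow from $\phi_\theta\leq\eta^{-2}$ and (\ref{G2}). The first two parts of (b) follow from (a) and the definitions of $\cR$ and $\phi_\theta$.

For a unit vector $u$, let $v(z^\circ)=u'(z^\circ-\theta)$. Then $\gamma(\ell_\theta v)=0$ and $\gamma(\ell_\theta v^2)=1$, so the Cauchy--Schwarz inequality gives
$$
|\gamma(\phi_\theta v)|=|\gamma((\ell_\theta-\phi_\theta)v)|\leq\sqrt3\,\eta .
$$
By (\ref{G1}), $m_\zeta(\phi_\theta v)$ differs from $\gamma(\phi_\theta v)$ by at most $(4p+2)\eta^5$. Division by $Z$ gives $|\E z|\leq2\eta$. \hfill$\Box$

\head{Lemma 6.} {\it Let $z_1,\ldots,z_n$ be independent and satisfy Lemma 5(b), and let $\xi=n^{-1/2}\sum_az_a$. For every fixed Borel set $G$,
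$$
\Pr\{\dist(\xi,G)\geq\sqrt n\}\leq\gamma(G^c)+(n+1)\eta .
$$}

\head{Proof:} Put $r^2=4(b+L)$. If $F$ is closed and $\Pr(z_a\in F)>\eta$, then $\gamma(F)\geq\eta e^{-b}/2$, and Lemma 1(ii) gives $\gamma(F^r)\geq1-\eta$. By Lemma 1(iii), we can couple each $z_a$ with some $\tilde z_a\sim\gamma$ so that $\Pr(|z_a-\tilde z_a|>r)\leq\eta$ and the pairs are independent.

Let $d_a=(z_a-\tilde z_a){\bf1}\{|z_a-\tilde z_a|\leq r\}$. Since $\E|z_a-\tilde z_a|^2\leq4p^2$, we have $|\E d_a|\leq2\eta+2p\sqrt\eta\leq1/p$. Hence $\E|\sum_ad_a|\leq1+r\sqrt n$. By Lemma 1(iv) with $t=r\sqrt{nL}$, outside probability $\eta$,
$$
n^{-1/2}\Big|\sum_ad_a\Big|\leq1+r+r\sqrt L\leq2r\sqrt L<\sqrt n .
$$
So outside probability $(n+1)\eta$, the vector $\xi$ is at distance less than $\sqrt n$ from $n^{-1/2}\sum_a\tilde z_a$, which has law $\gamma$. \hfill$\Box$

\subsection*{One block per sweep}

\head{Lemma 7.} {\it Let a sweep algorithm with $B$ bits make $T$ sweeps, and allow it $2k^{1/3}$ bits of sums. The laws of its output under $P_T$ and $P_{T+1}$ are at total variation distance at most $0.01$.}

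\head{Proof:} By conditioning on its random numbers, we may assume that the algorithm is deterministic. We let every group reveal its own part of each sum. These parts and the look-ups are the common answers of the group, and they take at most $q$ bits. The set of inputs that give a prescribed list of answers is then a product over the groups.

{\it Late planting.} Start with independent rows of law $\gamma$ in all groups. For $j=1,\ldots,T+1$, run the algorithm until it is about to make sweep $j$, or to stop if $j=T+1$. Then treat each group of block $j$ independently as follows.
\begin{itemize}
\item[1.] Take the history of the group just after sweep $j-1$, or the empty history if $j=1$, with its piece $S'$ and its set $\cG$. Let $S''$ be the part of $S'$ that also agrees with the look-ups made since then. Let $f_J''$ be the density, with respect to $\mu_J$, of row $J$ under $\gamma^M(\cdot\,|\,S'')$.
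\item[2.] If $\dist(\xi_{j-1},\cG)\geq\sqrt n$, declare failure. Otherwise draw $(J,z)$ from the measure $\lambda$ of Lemma 5, and put $g=\sigma z-\rho\xi_{j-1}$.
\item[3.] With probability $\{1-f_J''(g)\}_+$, declare failure. Otherwise redraw the group from $\gamma^M$, conditioned on $S''$ and on row $J$ being $g$.
\end{itemize}
For $j\leq T$, the vectors $z$ define $\xi_j$ as before. If a failure occurs, the block is left unchanged and nothing more is planted. Redrawn groups agree with all answers given so far. Thus the algorithm, if restarted on the current rows, would repeat its run up to the present time.

{\it Comparison with $P_j$.} We claim that the law of the rows and positions after stage $j$, restricted to the event of no failure, is at most $(1+\eta)^{Q_j}P_j$, where $Q_j$ is the number of groups in blocks $1,\ldots,j$. Stage $j$ is a nonnegative kernel acting on the current rows and positions. By induction it suffices to apply it to $P_{j-1}$.

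Fix everything outside block $j$. This fixes $\xi_{j-1}$. The answers and the pieces partition the values of block $j$ into products of sets $S''$, one for each group, and the kernel is constant on each product. By Lemma 5(a) and step 3, it gives a group a position $J$ and rows ${\bf g}$ whose measure is at most
$$
\frac{1+\eta}{M}\,\frac{d\gamma_{\xi_{j-1}}}{d\gamma}(g_J)\,\gamma^M(d{\bf g}\,|\,S'').
$$
Multiply these bounds over the groups, multiply by the probability $\prod\gamma^M(S'')$ of the product set, and sum over the product sets. Apart from the factors $1+\eta$, the result is the conditional law of block $j$ under $P_j$. This proves the claim.

{\it Failure in step 2.} This cannot occur for $j=1$, where $\cG=\Re^p$. Consider a group of block $j\geq2$. Fix the initial rows of all other groups and the random numbers used in the earlier stages. These stages depend on our group only through its answers. So each question put to it is determined by its earlier answers, and Lemma 4 gives $\E\,\gamma(\cG^c)\leq\eta$.

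Now condition instead on the whole state just before stage $j-1$. The questions of sweep $j-1$ have already been chosen, and our group will answer them from its own rows. Hence $\cG$ is fixed before the vectors that make up $\xi_{j-1}$ are drawn. By Lemma 6, the group fails in step 2 with probability at most $(n+2)\eta$.

{\it Failure in step 3.} Again fix the other groups and the earlier random numbers. Condition on the history of our group after sweep $j-1$ and on its piece $S'$. This fixes $\lambda$, and the rows have law $\mu(\cdot\,|\,S')$. The later look-ups in the group form a decision tree of depth at most $D=k^{1/3}$. We may omit the rows in $I_0$ from this tree, since their types are fixed. The pair $(J,z)$ is drawn independently of the rows, so by Lemma 5(c), row $J$ is looked up with probability at most $2D\eta^{-12}/M$.

Fix $(J,g)$, and cut the tree wherever it would look up row $J$. Its leaves $F$ partition the space, and each depends on a set $I$ of at most $D$ rows outside $I_0\cup\{J\}$. Let $a_F$ be the integral of $f_{I\cup\{J\}}$ over $F$ with respect to $\mu$, with row $J$ held at $g$. Then $\sum_Fa_F=f_J(g)$. By Lemma 3(ii), both $a_F$ and $\mu(F\,|\,S')$ are at most $e^{\delta(D+1)}\mu(F)$. At a leaf that was not cut, $f_J''(g)=a_F/\mu(F\,|\,S')$. The probability of failure at such leaves is therefore at most
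$$
\sum_F\{\mu(F\,|\,S')-a_F\}_+\leq\sum_F\{e^{\delta(D+1)}\mu(F)-a_F\}=e^{\delta(D+1)}-f_J(g).
$$
By Lemma 5(d), the group fails in step 3 with probability at most
$$
2\eta^5+3\delta D+2D\eta^{-12}/M\leq\eta .
$$

{\it Conclusion.} The total probability of failure is at most $Q(n+3)\eta$. The last stage does not change the output. So the law of the output, restricted to the event of no failure, is at most $(1+\eta)^Q$ times its law under $P_T$, and also at most $(1+\eta)^Q$ times its law under $P_{T+1}$. The two laws thus have common mass at least $\{1-Q(n+3)\eta\}(1+\eta)^{-Q}=1-O(p^{-6})$. \hfill$\Box$

\head{Proof of Theorem 2:} Suppose that (\ref{LB}) fails for a sufficiently small $c$. Use the construction with $T+1$ in place of $T$. Then $n\leq C(T+1)BL^2$, and (\ref{RANGE}) holds. Let $V_0$ and $V_1$ be the lower bound for $\Psi_1^*$ and the upper bound for $\Psi_A^*$ in Lemma 2. We have
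$$
\frac{V_0}{V_1}\geq\frac{p}{C(T+1)^4BL^3}>\frac2\alpha .
$$

Each of the three losses in the theorem lies between $\Psi_1$ and $\Psi_A$. Given the output $w$, let $w^\circ$ be the allocation proportional to the integers $1+\lfloor kw_l\rfloor$. Then $w^\circ\geq w/2$, so the loss of $w^\circ$ is at most twice that of $w$. One further sweep, with $O(p^2L)$ bits of sums, finds $\Sigma(w^\circ)$ and decides whether its loss is less than $V_0$. This happens with probability at most $0.02$ when the last block is not planted, and with probability at least $2/3-0.02$ when it is. That contradicts Lemma 7.

For the Chebyshev problem, the further sweep decides whether the output satisfies $\max_l(x_l'y)^2<1/V_1$. By (\ref{DUAL}), the same two probability bounds hold with the cases exchanged. \hfill$\Box$

\subsection*{The upper bound}

\head{Proof of Theorem 3:} Consider one test, scaled so that $\tau=1$. If $\cC(W)$ is empty, apply (\ref{DUAL}) to the matrices $\Sigma(\bar w)=I$ and $A_l$, $l\in W$. It shows that the returned allocation has $1/\Psi\geq1$. We shall show that, with high probability, the test does not give up, and the answer ``no'' implies $1/\Psi^*\leq(1+\varepsilon)^2$.

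{\it Movement of $Y$.} The convex sets $\cC(W)$ decrease. So if $Y^+$ is a later value of $Y$, then
\begin{equation}
\|Y^+-Y\|^2\leq\|Y^+\|^2-\|Y\|^2. \label{PYTH}
\end{equation}
Since $\|Y\|\leq1$, the matrix $\bar Y$ is set at most $1+\Delta^{-2}$ times.

{\it Accuracy for fixed matrices.} Fix $l$, and fix $Y$ and $\bar Y$ of norm at most 1 with $\|Y-\bar Y\|\leq\Delta$. Write $N=N_l(Y)$. In one repetition, $r=a'Yg_*$ has $\E r^2=N^2$, so $\Pr(|r|>5N)\leq0.04$.

A convex combination of independent $\chi_1^2$ variables is at most $t$ with probability at most $\sqrt{et}$, as one sees by evaluating its Laplace transform at $1/(2t)$. Therefore $\Pr(|A_l^{1/2}Yg_*|<N/20)\leq0.09$. Conditioning on $g_*$ then gives $\Pr(|r|<N/400)\leq0.13$.

Before rounding, the expression inside the absolute value in (\ref{EST}) has conditional mean $r$, given $g_0$ and $g_*$. Its mean squared error is at most $2\,\tr(A_l)\Delta^2/s\leq h^2/100$. So the error exceeds $h/2$ with probability at most $0.04$. Rounding and clipping change the expression by more than $1/2$ with probability at most $6/k+4p(s+1)/k^2\leq0.01$. Thus (\ref{EST}) lies between $N/400-h$ and $5N+h$ with probability at least $3/4$. By Hoeffding's inequality, outside probability $k^{-3}$,
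\begin{equation}
N_l(Y)/400-h\leq\hat N_l\leq5N_l(Y)+h. \label{ACC}
\end{equation}

{\it Accuracy along the run.} Fix $l$, and consider the run in which step 4(b) never selects $l$. It is independent of the normal vectors drawn for $l$, and it visits at most $R+4p+2\leq k$ pairs $(Y,\bar Y)$. The actual run coincides with it up to and including the pair at which step 4(b) selects $l$, and $\hat N_l$ is not used afterwards. A union bound over $l$ and over the pairs shows that (\ref{ACC}) holds at every use, outside probability $1/k$.

A point selected in step 4(b) then has $N_l(Y)\geq2$. Since $N_l(\cdot)\leq2\sqrt p\,\|\cdot\|$, adding it either empties $\cC(W)$ or, by (\ref{PYTH}), raises $\|Y\|^2$ by at least $1/(4p)$. So the test does not give up. At the end of step 4(b), (\ref{ACC}) gives $N_l(Y_t)\leq4800h$ for all $l$.

{\it Averaging.} The sets $\{l:N_l(Y)>1\}$ are cut out by half-spaces in the space of the matrices $A_l$, so their Vapnik--Chervonenkis dimension is at most $p^2+1$. By the $\epsilon$-net theorem of Haussler and Welzl (1987), outside probability $k^{-2}$, the sample of step 4(a) meets every such set that carries more than a fraction $1/R$ of the total score. The set for $Y_t$ misses the sample. The final total score is therefore at most $k(1+1/R)^R\leq3k$, and no score is doubled more than $\log_2(3k)$ times. By convexity, for every $l$,
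$$
N_l\Big(\frac1R\sum_tY_t\Big)\leq1+\frac{4800h\log_2(3k)}{R}\leq1+\varepsilon .
$$
Now (\ref{DUAL}) gives $1/\Psi^*\leq(1+\varepsilon)^2$.

{\it Efficiency.} The two end levels in step 6 are labelled correctly, the upper one because $A_l\preceq4pI$. The bisection makes $O(L)$ tests, and each fails with probability at most $2/k$. If none fails, the returned allocation has $1/\Psi\geq\tau_i^2$, while
$$
1/\Psi^*\leq(1+\varepsilon)^2\tau_{i+1}^2=\tau_i^2/\alpha .
$$

{\it Cost.} Step 1 takes $O(L^2)$ sweeps even if $B=1$, and it uses $O(p^2L^2)$ bits of sums. No other sums are formed. By the choice of $h$ and $s$, we have $s/B\leq1+h/\varepsilon$ and $\Delta^{-2}\leq800h/\varepsilon$. One test therefore takes
$$
O\big(L^2(1+s/B+\Delta^{-2})+R\big)=O\big(L^2(1+h/\varepsilon)\big)
$$
sweeps. Checking the cases $\alpha\geq1/16$ and $\alpha<1/16$ gives $1/\varepsilon\leq16\sqrt\alpha/(1-\alpha)$. Hence
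$$
\frac h\varepsilon\leq\frac1\varepsilon+\Big(\frac{p}{B\varepsilon^2}\Big)^{1/4}\leq\frac{16}{1-\alpha}\left\{1+\Big(\frac{\alpha p}{B}\Big)^{1/4}\right\},
$$
which gives the stated number of sweeps. The number of look-ups is $O(R^2p^2L^2)$. Since $p/(1-\alpha)\leq k^{1/1000}$, the look-ups and the bits of sums are both fewer than $k^{1/3}$. \hfill$\Box$

\section*{References}
\begin{enumerate}
\item N. Alon, Y. Matias, M. Szegedy, The space complexity of approximating the frequency moments, J. Comput. System Sci. 58 (1999) 137--147.
\item Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, Thinking inside the ball: near-optimal minimization of the maximal loss, Conference on Learning Theory, 2021.
\item P. Christiano, J.A. Kelner, A. Madry, D.A. Spielman, S.-H. Teng, Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs, ACM Symposium on Theory of Computing, 2011.
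\item K.L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J. ACM 42 (1995) 488--499.
\item M.B. Cohen, B. Cousins, Y.T. Lee, X. Yang, A near-optimal algorithm for approximating the John ellipsoid, Conference on Learning Theory, 2019.
\item S. Coretti, Y. Dodis, S. Guo, J. Steinberger, Random oracles and non-uniformity, EUROCRYPT, 2018.
\item G. Elfving, Optimum allocation in linear regression theory, Ann. Math. Statist. 23 (1952) 255--262.
\item A. Ene, A. Vladu, Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares, arXiv:1902.06391, 2019.
\item V.V. Fedorov, Theory of Optimal Experiments, Academic Press, New York, 1972.
\item W. Gao, P.S. Chan, H.K.T. Ng, X. Lu, Efficient computational algorithm for optimal allocation in regression models, J. Comput. Appl. Math. 261 (2014) 118--126.
\item M. G\"o\"os, S. Lovett, R. Meka, T. Watson, D. Zuckerman, Rectangles are nonnegative juntas, SIAM J. Comput. 45 (2016) 1835--1869.
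\item D. Haussler, E. Welzl, $\epsilon$-nets and simplex range queries, Discrete Comput. Geom. 2 (1987) 127--151.
\item A. Jambulapati, Y.P. Liu, A. Sidford, Improved iteration complexities for overconstrained $p$-norm regression, ACM Symposium on Theory of Computing, 2022.
\item G. Kornowski, O. Shamir, The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria, Conference on Learning Theory, 2025.
\item N.S. Manoj, K.K. Patel, Distributionally robust linear regression with block Lewis weights, arXiv:2607.00252, 2026.
\item B. Maurey, Some deviation inequalities, Geom. Funct. Anal. 1 (1991) 188--197.
\item C. McDiarmid, On the method of bounded differences, in Surveys in Combinatorics, Cambridge University Press, Cambridge (1989) 148--188.
\item E. Nelson, The free Markoff field, J. Funct. Anal. 12 (1973) 211--227.
\item A. Nemirovski, On parallel complexity of nonsmooth convex optimization, J. Complexity 10 (1994) 451--463.
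\item N. Nisan, A. Wigderson, Rounds in communication complexity revisited, SIAM J. Comput. 22 (1993) 211--219.
\item S.D. Silvey, D.M. Titterington, B. Torsney, An algorithm for optimal designs on a finite design space, Comm. Statist. Theory Methods 7 (1978) 1379--1389.
\item V. Strassen, The existence of probability measures with given marginals, Ann. Math. Statist. 36 (1965) 423--439.
\item H.P. Wynn, The sequential generation of $D$-optimum experimental designs, Ann. Math. Statist. 41 (1970) 1655--1664.
\item M. Yang, S. Biedermann, E. Tang, On optimal designs for nonlinear models: a general and efficient algorithm, J. Amer. Statist. Assoc. 108 (2013) 1411--1420.
\item Y. Yu, Monotonic convergence of a general algorithm for computing optimal designs, Ann. Statist. 38 (2010) 1593--1606.
\item R. Zhao, The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones, arXiv:2207.13198, 2022.
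\item R. Zhao, An optimization perspective on the monotonicity of the multiplicative algorithm for optimal experimental design, arXiv:2508.07074, 2025.
\end{enumerate}

\end{document}
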